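# Partitioning Candidates into Approximate Clones via Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of candidates in an ordinal election is a $q$-approximate clone if no voter ranks more than $q$ other candidates between its top and bottom members. Faliszewski, Janeczko, Lisowski, Pekárková, and Schlotter showed that partitioning the candidates into at most $t$ such clones, each of size at most $b$, is fixed-parameter tractable with respect to $q$. We give a shorter, self-contained proof, which reduces the problem to a single shortest-path computation and needs no color coding. The algorithm is deterministic and its running time is $2^{\mathcal O(q)}$ times a polynomial. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(q)$. We also show that the bound $q$ must apply to clones of every size: if a clone is only required to fit within $b+q$ consecutive positions of each vote, then the problem is $\mathsf{NP}$-hard already for $q=0$.

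## 1 Introduction

Suppose that voters rank a set of candidates, some of whom resemble each other, as do members of one party or athletes with the same specialty. A group that occupies consecutive positions in every vote is called a clone. This notion goes back to Tideman (1987), and the families of clones that an election can have were described by Elkind et al. (2012). A single unusual vote can destroy a clone, so several relaxations have been studied; see, e.g., the works of Janeczko et al. (2024) and Delemazure (2026). We consider the *approximate clones* of Faliszewski et al. (2026), where each voter may place up to $q$ outsiders among the members of the group.

The main algorithmic result of Faliszewski et al. (2026, Theorem 4.5) is that partitioning the candidates into few approximate clones of bounded size is in $\mathsf{FPT}$ for the parameter $q$. Theirs is the only proof that we know of. Its main difficulty is that a large clone may have small ones nested anywhere inside it. They bundle each clone with those nested in it into a *segment*, enumerate the possible shapes of segments, and solve a weighted exact cover problem over the segments. Finding the weight of a segment is a further packing problem. They solve it by guessing some of the nested clones and finding the others with a modified version of the color-coding algorithm of Bläser (2003).

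We avoid the packing problem by building each large clone one candidate at a time. We remember only a set from which its members may be chosen freely and the number of members still missing. A nested clone is added when we reach it, just like any other small clone. This gives the following results:

1. For clones with at most $q$ outsiders in each vote, the partitioning problem reduces to finding a shortest path in a graph whose size is $2^{\mathcal O(q)}$ times a polynomial (Theorem 4.3). The number of voters, the number of clones, and the bound on their sizes are unrestricted.

2. Under the Exponential Time Hypothesis, this dependence on $q$ is optimal up to the constant in the exponent. If clones smaller than the size bound are allowed correspondingly more outsiders, then the problem is $\mathsf{NP}$-hard for $q=0$ (see Remark 2.1 and Proposition 4.1).

The proof of the first result uses only Lemmas 3.1 and 4.2, both proved below. Their ideas come from Faliszewski et al.: Lemma 3.1 is the search tree of their Theorem 3.3 and Corollary 3.4, and the overlap bound in Lemma 4.2 also underlies their notion of a valid segment. Dynamic programming over sets that differ from a prefix only within a short window appears in their Proposition 2.5 and, much earlier, in the work of Balas (1999) on the traveling salesman problem. Our contribution is to interleave the clones using a counter, which removes the need for segments, their weights, and color coding. The proof of the second result, marked with $\star$, is in the appendix.

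## 2 Preliminaries

We let $[k]=\{1,\dots,k\}$, so $[0]=\emptyset$.

**Elections.** An election $E=(C,V)$ consists of a set $C$ of $m\ge 1$ candidates and a nonempty set $V$ of voters, each with a strict ranking of $C$. The position of candidate $c$ in the ranking of voter $v$ is $\mathrm{pos}_v(c)$. We fix one *reference voter* and name the candidates by their positions in this voter's ranking, so that $C=[m]$.

**Clones and Clone Partitions.** For a nonempty set $X\subseteq C$, let
$$\mathrm{span}(X)=\max_{v\in V}\Big(\max_{x\in X}\mathrm{pos}_v(x)-\min_{x\in X}\mathrm{pos}_v(x)+1\Big).$$
Passing to a subset never increases the span. Given integers $q\ge0$ and $b\ge1$, we call $X$ a *$(q,b)$-approximate clone*, or simply a *clone*, if
$$|X|\le b\qquad\text{and}\qquad \mathrm{span}(X)\le |X|+q.$$
The second condition says that every voter ranks at most $q$ outsiders between the top and bottom members of $X$. A *hole* of $X$ is a candidate $c\notin X$ with $\min X<c<\max X$. Looking at the reference voter, we see that a clone has at most $q$ holes.

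> **Approximate-Clone Partition**
>
> **Input:** An election $E=(C,V)$ and integers $q\ge 0$ and $b,t\ge1$.
>
> **Question:** Can $C$ be partitioned into at most $t$ sets, each a $(q,b)$-approximate clone?

We may assume that $b,q\le m$.

**Remark 2.1.** Faliszewski et al. (2026) describe approximate clones in two ways: in words, by allowing at most $q$ outsiders, and by a formula that amounts to $\mathrm{span}(X)\le b+q$. The two agree when $|X|=b$, but for smaller sets the formula is more permissive. Let us call a nonempty set with $|X|\le b$ and $\mathrm{span}(X)\le b+q$ a *loose clone*. Our definition is the verbal one. It is also the one on which the proof of their Theorem 4.5 relies, since that proof bounds the number of holes of every clone by $q$. By Proposition 4.1(a), the theorem cannot hold for loose clones unless $\mathsf P=\mathsf{NP}$.

**Computational Complexity.** For background on parameterized algorithms and the Exponential Time Hypothesis (ETH), see Cygan et al. (2015). We write $\mathcal O^*(\cdot)$ to suppress factors polynomial in the input size. Our hardness results use two facts about 3-Coloring: it is $\mathsf{NP}$-hard (Garey and Johnson, 1979) and, under ETH, it cannot be solved in time $2^{o(r)}$ on $r$-vertex graphs (Impagliazzo et al., 2001). The algorithm uses no external results.

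## 3 Complexity of Describing Clone Structures

An election may have too many clones to list. For example, if all voters agree, then $b+q$ consecutive candidates contain $\binom{b+q}{q}$ clones of size $b$. However, the clones have a compact description.

A *pool* is a pair $(B,s)$, where $\emptyset\ne B\subseteq C$, $s\in[b]$, and $\mathrm{span}(B)\le s+q$. A set is *drawn from* this pool if it is an $s$-element subset of $B$. Every set drawn from a pool is a clone.

**Lemma 3.1.** *In time $\mathcal O^*(2^q)$ one can compute a family $\mathcal P$ of at most $2^qm^2$ pools such that every clone is drawn from some pool in $\mathcal P$.*

*Proof.* For each $i\in[m]$ and $s\in[b]$, run the following recursion, starting from $B=\{i,\dots,i+s+q-1\}\cap C$. If $\mathrm{span}(B)\le s+q$, add $(B,s)$ to $\mathcal P$ and stop. Otherwise, choose $x,y\in B$ with $\mathrm{span}(\{x,y\})>s+q$ and, provided that $|B|>s$, recurse on $B\setminus\{x\}$ and on $B\setminus\{y\}$. The recursion has depth at most $q$, so it has at most $2^q$ leaves.

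A clone $X$ with $\min X=i$ and $|X|=s$ is contained in the starting set. Suppose that $X\subseteq B$ and $(B,s)$ is not a pool. As $\mathrm{span}(X)\le s+q$, the clone $X$ misses $x$ or $y$. Hence $|B|>s$, and one of the two recursive calls receives a superset of $X$. Following these calls, we reach a pool from which $X$ is drawn. $\square$

## 4 Complexity of Computing Clone Partitions

We first record the limits on what an algorithm can achieve. They are not needed for the algorithm itself.

**Proposition 4.1** ($\star$)**.** *The following hold even for $t=3$.*

*(a) The variant of Approximate-Clone Partition for loose clones is $\mathsf{NP}$-hard for $q=0$.*

*(b) Under ETH, Approximate-Clone Partition cannot be solved in time $\mathcal O^*(2^{o(q)})$.*

Call a clone *small* if it has at most $q$ members, and *large* otherwise. A small clone has span at most $2q$. Large clones may be long, but we can go through them one after another without departing much from the reference order.

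**Lemma 4.2.** *Given pairwise disjoint large clones, sort them by their least members and list their candidates clone by clone, each clone in increasing order. If $x$ precedes $y$ on this list, then $x\le y+2q$.*

*Proof.* We may assume that $x>y$. Then $x\in X$ and $y\in Y$ for two of the clones, with $\min X<\min Y$. We have $\max Y>x$, as otherwise all the members of $Y$, of which there are more than $q$, would be holes of $X$. Thus every candidate in $\{y+1,\dots,x\}$ is a hole of $Y$ if it belongs to $X$, and a hole of $X$ if it does not. Hence $x-y\le 2q$. $\square$

**Theorem 4.3.** *Approximate-Clone Partition can be solved deterministically in time $\mathcal O^*(2^{6q})$. In particular, it is in $\mathsf{FPT}$ for the parameter $q$.*

*Proof.* Compute the family $\mathcal P$ from Lemma 3.1. Call a set $U\subseteq C$ a *near-prefix* if
$$[p-1]\subseteq U\subseteq[p+2q]\qquad\text{for some }p\in[m].$$
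There are at most $2^{2q+1}m$ near-prefixes, and they include $\emptyset$ and $C$.

**The Graph.** We form a directed graph whose nodes are the triples $(U,B,k)$, where $U$ is a near-prefix, $B$ is either empty or the set of some pool in $\mathcal P$, and $0\le k\le b$. We refer to the members of $U$ as *covered*. The meaning of $B$ and $k$ is that the clone under construction needs $k$ more candidates from $B$. The nodes are joined by three kinds of arcs:

| Arc | From | To | Condition | Cost |
|---|---|---|---|---|
| Take | $(U,B,k)$ | $(U\cup X,B,k)$ | $X$ is a clone disjoint from $U$ | 1 |
| Open | $(U,B,0)$ | $(U,B',s)$ | $(B',s)$ is a pool | 1 |
| Draw | $(U,B,k)$ | $(U\cup\{x\},B,k-1)$ | $k\ge1$ and $x\in B\setminus U$ | 0 |

We accept if there is a path of cost at most $t$ from $(\emptyset,\emptyset,0)$ to a node of the form $(C,B,0)$. There are $\mathcal O^*(2^{3q})$ nodes, and we can test in polynomial time whether two of them are joined by an arc. So building the graph and finding a cheapest path takes time $\mathcal O^*(2^{6q})$.

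**From a Path to a Partition.** Along such a path, every candidate is added to $U$ exactly once. The counter $k$ is zero at the start, at the end, and just before each Open arc. Hence no Draw arc precedes the first Open arc, and opening a pool $(B',s)$ is followed by exactly $s$ Draw arcs before the next Open arc or the end of the path. The $s$ candidates that they add form a set drawn from $(B',s)$, which is a clone. These clones, together with those added by Take arcs, partition $C$. Their number equals the cost of the path.

**From a Partition to a Path.** Let $\Pi$ be a partition of $C$ into clones, and let $L$ be the list that Lemma 4.2 forms from its large clones. We start at $(\emptyset,\emptyset,0)$ and build a path in rounds, covering each small clone of $\Pi$ in a single step and the other candidates in the order of $L$. While $U\ne C$, let $p$ be the least uncovered candidate and proceed as follows.

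1. If $p$ belongs to a small clone $X\in\Pi$, then Take $X$.

2. Otherwise $p$ is on $L$. Let $x$ be the first uncovered candidate on $L$, and let $X\in\Pi$ be its clone. If $x=\min X$, then first Open a pool in $\mathcal P$ from which $X$ is drawn. In either case, Draw $x$.

The members of each large clone are consecutive on $L$. So they are all drawn while its pool is the current one, and the counter returns to zero exactly when the last of them is drawn. Thus all the steps satisfy the conditions in the table.

It remains to check that $U$ is always a near-prefix. A round covers only candidates that are at most $p+2q$. In the first case, this holds because $p\in X$ and $\mathrm{span}(X)\le2q$. In the second case, it follows from Lemma 4.2, because $x$ equals $p$ or precedes it on $L$. Since $p$ never decreases from one round to the next, we have $[p-1]\subseteq U\subseteq[p+2q]$ throughout each round.

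Every round covers a new candidate, so the path reaches a node $(C,B,0)$. It pays once for each clone of $\Pi$, so its cost is $|\Pi|$. $\square$

**Remark 4.4.** Listing the arcs directly improves the running time to $\mathcal O^*(18^q)$. The path built above uses only Take arcs with $[p-1]\subseteq U\subseteq U\cup X\subseteq[p+2q]$ for some $p$, so we may discard the other Take arcs. There are at most $3^{2q+1}m$ such pairs $(U,X)$, which give $\mathcal O^*(18^q)$ arcs. There are also $\mathcal O^*(16^q)$ Open arcs and $\mathcal O^*(8^q)$ Draw arcs.

## 5 Summary and Future Work

When each clone may have at most $q$ outsiders per vote, a smallest partition into clones of size at most $b$ can be found with a bounded search tree followed by one shortest-path computation. The running time is single-exponential in $q$, which is the right order of growth under ETH.

Two questions remain. The first is whether the base $18$ can be brought closer to the base $2$ that suffices for describing all the clones. The second is whether the method extends to clones that only some of the voters have to recognize, and only approximately, as proposed by Faliszewski et al. (2026). Our argument does not apply to them directly, because it needs one voter who ranks every clone almost consecutively.

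## References

E. Balas. New classes of efficiently solvable generalized traveling salesman problems. *Annals of Operations Research*, 86:529–558, 1999.

M. Bläser. Computing small partial coverings. *Information Processing Letters*, 85(6):327–331, 2003.

M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

T. Delemazure. Independence of approximate clones. arXiv:2601.20779, 2026.

E. Elkind, P. Faliszewski, and A. Slinko. Clone structures in voters' preferences. In *Proceedings of the ACM Conference on Electronic Commerce*, 2012.

P. Faliszewski, Ł. Janeczko, G. Lisowski, K. Pekárková, and I. Schlotter. Identifying imperfect clones in elections. *Proceedings of the AAAI Conference on Artificial Intelligence*, 40(20):16889–16896, 2026. Statement numbers refer to the full version, arXiv:2509.11261.

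M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

Ł. Janeczko, J. Lang, G. Lisowski, and S. Szufa. Discovering consistent subelections. In *Proceedings of AAMAS*, 2024.

T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 4(3):185–206, 1987.

## A Missing Proof from Section 4

*Proof of Proposition 4.1.* Both parts are reductions from 3-Coloring. As in Theorems 3.2 and 4.3 of Faliszewski et al. (2026), we use one voter per edge to keep its endpoints apart.

**Construction.** Let $G$ be a graph with $m$ vertices and at least one edge. The candidates of the election $E_G$ are the vertices of $G$. For each edge there is a voter who ranks one endpoint first, the other last, and the remaining candidates arbitrarily. A nonempty set has span $m$ exactly when it contains the first and the last candidate of some vote. Therefore
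$$\mathrm{span}(X)\le m-1\iff X\text{ is an independent set of }G. \tag{1}$$

**Part (a).** Take $E_G$ with $q=0$, $b=m-1$, and $t=3$. Since $G$ has an edge, each independent set has at most $b$ vertices. By (1), the loose clones are exactly the nonempty independent sets. So a partition into at most three loose clones exists if and only if $G$ is 3-colorable.

**Part (b).** Given a graph $H$ with $r$ vertices and at least one edge, obtain $G$ by adding $2r$ isolated vertices, so that $m=3r$. Take $E_G$ with $q=2r-1$, $b=r$, and $t=3$. Any solution consists of three sets of size exactly $r$. As $r+q=m-1$, by (1) a set of this size is a clone if and only if it is independent.

A solution therefore gives a 3-coloring of $H$. Conversely, a 3-coloring of $H$ gives a solution once each color class is padded to size $r$ with the isolated vertices. Since $q<2r$ and $E_G$ has size polynomial in $r$, an $\mathcal O^*(2^{o(q)})$ algorithm would solve 3-Coloring in time $2^{o(r)}$, contradicting ETH. $\square$
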